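\documentclass[pre,letterpaper]{revtex4}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Generalized Ensembles under Broken Ergodicity: Exact Flow Optimization and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We maximize the round-trip rate of generalized ensemble simulations without reducing the dynamics to a one-dimensional random walk. The setting is Metropolis dynamics on any finite state space with $M$ energy levels, of which the highest equilibrates instantly. Given the density of states, a feedback rule that observes only the energy completes $T$ round trips in expected time at most $(1+\eps)\tau^*[T+O_\eps(M^2)]$, where $\tau^*$ is the optimal round-trip time over all weight functions. If the state space is a tree of instantly equilibrating basins that split toward lower energy, one energy recorded per round trip samples the location of the bottlenecks exactly, and the overhead drops to $O_\eps(M)$. No procedure that observes only the energy can find near-optimal weights at a lower order in $M$, in either case. The customary criterion, based on the fraction of walkers moving up, can be exponentially slow where a flat histogram is polynomial. Our general rule also applies to simulated tempering. For parallel tempering we give a two-basin model in which a linear flow distribution forces exponentially long round trips, although another ladder of the same size is polynomial.
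\end{abstract}

\maketitle

\section{Introduction}

Simulations of proteins and glasses obtain independent low energy configurations by repeatedly visiting a regime in which relaxation is fast. Generalized ensemble (GE) methods produce such visits through a weight function of the energy \cite{BergNeuhaus,WangLandau}. Simulated tempering \cite{Marinari} and parallel tempering (PT) \cite{HN} produce them through moves in temperature. In each case a natural measure of efficiency is the number of round trips between the two ends per unit of computer time.

Trebst, Huse, and Troyer \cite{THT} turned this measure into an optimization method. The walker is labelled by the end it visited last, and the fraction $f$ of walkers with one of the labels, the flow distribution, is recorded at each energy. The weights are adjusted until the histogram equals the slope of $f$. For PT, the temperatures are adjusted until $f$ is linear in the node number \cite{Katzgraber}.

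Nadler and Hansmann \cite{NH} derived these prescriptions from the underlying Master equations, and showed that they rest on the reduction to a one-dimensional Markov process. That reduction fails under broken ergodicity, when the states at a given energy or temperature split into basins arranged like a comb or a tree. They asked how the flow should be optimized in this situation, and suggested that a linear flow distribution remains optimal for the flow along the main branch.

Later work has replaced the labels by first passage times \cite{NMH} or by time correlations \cite{Lindahl}, and has stabilized the feedback for PT while keeping a linear $f$ as its target \cite{Hamze}. On the rigorous side, the round-trip time has been minimized for one-dimensional processes \cite{Jacka}. Chak et al.\ \cite{Chak} found the biasing potential of minimal asymptotic variance in one dimension, and proposed for higher dimensions a gradient descent that uses the solution of a Poisson equation. The Wang-Landau algorithm has been formulated as a stochastic optimization \cite{DaiLiu}, but its target is a prescribed histogram. To our knowledge, no feedback rule has been proved to approach the optimal flow when the energy is not Markovian.

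Here we give such a rule and determine its cost. We assume throughout a finite state space whose highest energy level equilibrates instantly. With $M$ levels and a known density of states, the rule comes arbitrarily close to the optimal flow after an overhead of order $M^2$ optimal round-trip times. This number does not depend on the number of basins or on the barriers between them. For the trees of basins considered in Ref.~\onlinecite{NH}, an exact identity provides the correct replacement for $f$ and lowers the overhead to order $M$. We prove that both orders are optimal for procedures that observe only the energy. We also show that the customary criteria can be exponentially far from optimal, so that the suggestion about the main branch does not hold in general.

Several tools are taken from elsewhere. The electrical description of reversible chains is classical \cite{LyonsPeres}, as are the convexity properties of network resistances \cite{Shannon,Ghosh}. Adaptation at regeneration times is due to Gilks, Roberts, and Sahu \cite{Gilks}. Our update is a mirror descent step with a logarithmic barrier \cite{Foster}, and the use of random perturbations to estimate gradients is standard in online optimization \cite{Flaxman}. The lower bounds use Assouad's method \cite{Tsybakov}, in the manner of Ref.~\onlinecite{Shamir}.

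The next section treats GE sampling and the third section treats tempering. The last section discusses the scope of the results. The longer proofs are given in the appendices.

\section{Generalized Ensemble Sampling}

We consider a finite set of states $x$, each belonging to an energy level $k(x)\in\{0,\dots,N\}$. Levels are numbered from the highest energy downward, and $M=N+1\ge2$. A state is either a single configuration or a basin of configurations that equilibrate instantly. Its multiplicity is $g_x>0$, and the density of states is $n_k=\sum_{k(x)=k}g_x$. The move set is given by symmetric numbers $a_{xy}\ge0$ with $\sum_{y\ne x}a_{xy}\le g_x$. The pairs with $a_{xy}>0$ are the edges of a graph, which we take to be connected. For positive weights $w=(w_0,\dots,w_N)$ the Metropolis transition probabilities are
\begin{equation}
W(x\to y)=\frac{a_{xy}}{g_x}\min\left[1,\frac{w_{k(y)}}{w_{k(x)}}\right],\qquad y\ne x .
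\end{equation}
Instant equilibration at the top means that level $0$ is a single state $o$. The states of level $N$ form the bottom $B$. We call any such system a {\it landscape}. Moves need not be local in the energy.

The chain obeys detailed balance with respect to $\mu(x)=g_xw_{k(x)}$. Its histogram is $H_k=n_kw_k/Z$, where $Z(w)=\sum_kn_kw_k$. Since $H$ determines $w$ up to an irrelevant factor, we use either one to specify an ensemble.

An edge $e=\{x,y\}$ has the conductance
\begin{equation}
c_e(w)=\mu(x)W(x\to y)=a_e\min[w_{k(x)},w_{k(y)}] .
\end{equation}
Let $h(x)$ be the probability of reaching $B$ before $o$ from $x$, and let $\Delta_eh$ be its difference across $e$. By the Dirichlet principle \cite{LyonsPeres}, the effective conductance between $o$ and $B$ is
\begin{equation}
C(w)=\sum_ec_e(\Delta_eh)^2=\min_\varphi\sum_ec_e(\Delta_e\varphi)^2 ,
\label{Dirichlet}
\end{equation}
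where $\varphi$ ranges over the functions with values in $[0,1]$ that equal $0$ at $o$ and $1$ on $B$. We refer to $c_e(\Delta_eh)^2$ as the dissipation in $e$.

The returns to $o$ divide a trajectory into independent {\it excursions}; a step that stays at $o$ counts as one. An excursion is {\it successful} if it reaches $B$. We will use the standard formulas
\begin{equation}
\Prob(\text{success})=\frac{C(w)}{\mu(o)},\qquad
\langle\text{number of steps started at }x\rangle=\frac{\mu(x)}{\mu(o)} ,
\label{excursion}
\end{equation}
where $\langle\cdot\rangle$ denotes expectation. A round trip consists of all excursions up to and including a successful one. By Wald's identity, its mean duration and the optimal value of that duration are
\begin{equation}
\tau(w)=\frac{Z(w)}{C(w)},\qquad \tau^*=\inf_w\tau(w) .
\end{equation}
By time reversal, the fraction of walkers at level $k$ that visited $B$ more recently than $o$ is
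\begin{equation}
f_k=\frac1{n_k}\sum_{k(x)=k}g_xh(x) .
\label{f}
\end{equation}

Equation~(\ref{Dirichlet}) shows that $C$ is concave, nondecreasing in each weight, and homogeneous of degree one. The flow $1/\tau$ is therefore a concave function of the histogram. Since $1/M\ge H_k/M$ for every $H$, the flat histogram satisfies
\begin{equation}
\tau(\text{flat})\le M\tau^* .
\label{flat}
\end{equation}

To characterize the optimum, we charge the dissipation in each edge to the level of the endpoint with the smaller weight. If the two weights are equal, it may be divided arbitrarily. Let $d_k$ be the fraction of $C(w)$ charged to level $k$. An edge charged to $k$ has $c_e(w')\le c_e(w)w'_k/w_k$ for all $w'$. Taking $h$ as trial function for $C(w')$ gives
\begin{equation}
\sum_kd_k=1,\qquad \sum_kd_k\frac{w_k'}{w_k}\ge\frac{C(w')}{C(w)} .
\label{gradient}
\end{equation}
It follows that $\tau(w)\le\tau^*\max_k(d_k/H_k)$. Hence an ensemble is globally optimal if
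\begin{equation}
H_k=d_k\quad\text{for all }k .
\label{criterion}
\end{equation}
This condition is also necessary, for a suitable division of the ties. Indeed, $C$ is a minimum of linear functions of $w$, indexed by $\varphi$ and by a division of each edge between its two levels. Its supergradients are the convex combinations of the gradients of the minimizing functions, that is, the vectors $(Cd_k/w_k)$. At a maximum with $Z$ fixed, one of them must be proportional to $(n_k)$.

The criterion of Ref.~\onlinecite{THT} is $H=f'$ in place of Eq.~(\ref{criterion}). Two branches suffice to show how large the difference can be. Let $N\ge3$. Take a main branch $o,x_1,\dots,x_N$ and a side branch $o,y_1,\dots,y_{N-1}$, where the index is the level. The multiplicities are $p_k$ for $x_k$ and $1-p_k$ for $y_k$, with $g_o=p_0=p_N=1$. On each edge, $a_e$ is half the smaller of the two multiplicities. Then $n_k=1$, and $h$ vanishes on the side branch, so that
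\begin{equation}
\tau=\sum_{k=0}^{N-1}\frac{2}{\min(p_k,p_{k+1})\min(H_k,H_{k+1})},\qquad f_k=p_kh(x_k) .
\label{twobranch}
\end{equation}

\begin{theorem}\label{thm:fail}
(a) For $0<k<N$ let $p_k=2/3$ if $k$ is odd and $p_k=1/3$ if $k$ is even. The flat histogram has $\tau\le6N(N+1)$, but every ensemble with nondecreasing $f$ has $\tau\ge2^{N/2}$.

(b) For $0<k<N$ let $p_k=2^{k-N}$. Then $f$ is increasing for all weights. The flat histogram has $\tau\le3(N+1)2^N$, but every ensemble with $H_1\le f_2$ has $\tau\ge4^{N-1}$.
\end{theorem}

The bounds for the flat histogram are read off from Eq.~(\ref{twobranch}), and $h$ increases along the main branch. In case (a), a nondecreasing $f$ requires $h$ to double at each of the $\lfloor(N-1)/2\rfloor$ places where $p_k$ is halved. With $w=H$ we obtain $1/\tau=c_{ox_1}h(x_1)\le\frac13 2^{-\lfloor(N-1)/2\rfloor}\le2^{-N/2}$. In case (b) we have $H_1\le f_2\le p_2$, so the first term of the sum is at least $2/(p_1p_2)=4^{N-1}$. This proves the theorem.

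Any solution of $H=f'$ has nondecreasing $f$ and $H_1\le f_2$, whether the slope is taken by forward or by backward differences. Thus bounded oscillations in the relative weight of two basins can turn a polynomial time into an exponential one. Case (b) shows that the criterion can double the exponent even if the measured slope is always positive.

We therefore need a way to measure $d_k$. We begin with {\it hierarchical} landscapes, in which each state at level $k+1$ has exactly one neighbor at level $k$ and there are no other edges. These are the combs and trees of Ref.~\onlinecite{NH}, with arbitrary branching and conductances. For a successful excursion we define the {\it turning level} $K$ as the smallest level, i.e.\ the highest energy, visited between its first and its last visit to $B$. It takes values in $\{1,\dots,N\}$ and can be recorded with two counters.

\begin{theorem}\label{thm:turn}
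On a hierarchical landscape, for all weights and $1\le k\le N$,
\begin{equation}
\Prob(K=k)=\frac1C\sum_{e\ \text{between levels}\ k-1\ \text{and}\ k}c_e(\Delta_eh)^2 .
\end{equation}
\end{theorem}

To prove this, fix $k<N$. For a state $x$ at level $k$, let $\gamma_x$ be the effective conductance between $x$ and $B$ within the subtree rooted at $x$. Then $\gamma_x/\mu(x)$ is the probability that a walker at $x$ steps down and reaches $B$ before it is back at $x$.

An excursion is successful with $K>k$ precisely when exactly one of its sojourns below level $k$ reaches $B$. On a tree, this sojourn ends in the same state $x$ from which it began. By detailed balance, the expected number of visits to $x$ made before the excursion has reached $B$ is $\mu(x)[1-h(x)]/\mu(o)$. After the sojourn the walker must reach $o$ before $B$, which has probability $1-h(x)$. Multiplying the three factors, summing over $x$, and dividing by the probability of success gives
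\begin{equation}
\Prob(K>k)=\frac1C\sum_{k(x)=k}\gamma_x[1-h(x)]^2 .
\label{Ktail}
\end{equation}
Within the subtree, $h$ is harmonic with boundary values $h(x)$ at $x$ and $1$ on $B$. The dissipation in the subtree is therefore $\gamma_x[1-h(x)]^2$. So Eq.~(\ref{Ktail}) is the fraction of the dissipation below level $k$, and taking differences completes the proof.

The current through $x$ is $\gamma_x[1-h(x)]$. Hence $\Prob(K\le k)$ is the average of $h$ over level $k$ weighted by the {\it current}, whereas $f_k$ in Eq.~(\ref{f}) is weighted by the {\it occupation}. Without branching the two coincide. A measured difference between them shows that the one-dimensional description has failed. For GE, such a test was noted as missing in Ref.~\onlinecite{NH}.

Theorem~\ref{thm:turn} provides one sample of $d$ per round trip. We define the {\it turning signal} $s=(s_0,\dots,s_N)$ as the unit vector at whichever of the levels $K-1$ and $K$ has the smaller weight, taking $K-1$ in a tie. Then $\langle s_k\rangle=d_k$.

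On a general landscape we obtain a signal by perturbing the weights. Fix $0<\eps\le1/2$. Before each excursion we draw independent numbers $\zeta_0,\dots,\zeta_N$, and we run the excursion with the weights $w_k\xi_k$, where $\xi_k=e^{\eps\zeta_k}$. For $k\ge1$ the density of $\zeta_k$ is $e^{-|\zeta|}/2$, and for $k=0$ it is proportional to $e^{\eps\zeta-|\zeta|}$. A successful excursion yields the {\it perturbation signal}
\begin{equation}
s_k=\eps^{-1}\,\mathrm{sign}\,\zeta_k .
\end{equation}

Let an overline denote the average in which all $\zeta_k$, including $\zeta_0$, have density $e^{-|\zeta|}/2$. In particular $\overline\xi=1/(1-\eps^2)$. The bias in $\zeta_0$ cancels the factor $\xi_0$ in the denominators of Eq.~(\ref{excursion}). That equation therefore remains valid, with the same $\mu$ and with $C$ replaced by
\begin{equation}
\hat C(w)=\overline{C(w\xi)}\,\big/\,\overline\xi .
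\end{equation}
The mean duration of a round trip is $\hat\tau=Z/\hat C$, and the numbers $\zeta$ of its successful excursion have density proportional to $C(w\xi)\prod_ke^{-|\zeta_k|}$. Write $\hat C$ as an integral over the variables $v_k=\ln(w_k\xi_k)$, so that $w$ appears only in the factors $\exp(-|v_k-\ln w_k|/\eps)$. Differentiation under the integral is allowed because $C$ grows at most linearly and $\eps<1$. It gives
\begin{equation}
\langle s_k\rangle=\frac{\partial\ln\hat C}{\partial\ln w_k} .
\end{equation}
Since $\hat C$ is again concave and homogeneous of degree one, we obtain
\begin{equation}
\sum_k\langle s_k\rangle=1,\qquad
\sum_k\langle s_k\rangle\frac{w'_k}{w_k}\ge\frac{\hat C(w')}{\hat C(w)}\quad\text{for all }w' .
\label{signal}
\end{equation}

The perturbation loses little flow. Jensen's inequality gives $\hat C\le C$. For a bound in the other direction, let $I_e$ be the unit current for the weights $w$, so that $\sum_eI_e^2/c_e(w)=1/C(w)$. Thomson's principle \cite{LyonsPeres} gives $1/C(w\xi)\le\sum_eI_e^2/c_e(w\xi)$. An edge between levels $j$ and $k$ satisfies
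\begin{equation}
c_e(w\xi)\ge c_e(w)\min(\xi_j,\xi_k) ,
\label{edgebound}
\end{equation}
and the average of $1/\min(\xi_j,\xi_k)$ is at most $\big(\overline{e^{\eps|\zeta|}}\big)^2=(1-\eps)^{-2}$. A second use of Jensen's inequality gives $\overline{C(w\xi)}\ge(1-\eps)^2C(w)$, and hence
\begin{equation}
(1-\eps)^3C\le\hat C\le C .
\label{loss}
\end{equation}
For the turning signal we set $\hat C=C$. By Eq.~(\ref{gradient}), Eqs.~(\ref{signal}) and (\ref{loss}) then hold for both signals.

The feedback rule starts from the flat histogram and simulates with $w_k=H_k/n_k$. After each round trip it replaces $H$ by $H'$, where
\begin{equation}
\frac1{H_k'}=\frac{1-\eta s_k}{H_k}+\lambda .
\label{update}
\end{equation}
Here $\lambda$ is the unique number that makes $H'$ positive and normalized. The step size is
\begin{equation}
\eta=\begin{cases}
\eps&\text{for the turning signal on a hierarchical landscape,}\\
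\eps^3/M&\text{for the perturbation signal on any landscape.}
\end{cases}
\label{eta}
\end{equation}
Our main result is proved in Appendix~\ref{app:feedback}.

\begin{theorem}\label{thm:main}
Let the density of states be known, and let $0<\eps\le1/2$. In both cases of Eq.~(\ref{eta}), the number $t_T$ of Monte Carlo steps used for the first $T\ge1$ round trips satisfies
\begin{equation}
\langle t_T\rangle\le\frac{\tau^*}{(1-\eps)^5}\left[T+\frac M\eta\ln\frac1\eps\right] .
\end{equation}
The mean $H^{\rm av}$ of the $T$ histograms used satisfies $\langle\tau(H^{\rm av})\rangle\le\langle t_T\rangle/T$.
\end{theorem}

The bound includes all time spent on learning. By Markov's inequality, weights within any fixed factor greater than one of the optimum are found, with probability at least $3/4$, in $O(M\tau^*)$ steps on a hierarchical landscape and in $O(M^2\tau^*)$ steps on any landscape. The data collected meanwhile remain usable. By Eq.~(\ref{excursion}), the number of visits to $x$ in any excursion, multiplied by $w_0/w_{k(x)}$, is an unbiased estimate of $g_x/g_o$.

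Neither order can be improved. Consider any {\it procedure} that may choose new weights at every step, may reset the walker to $o$, and finally outputs a histogram. Its decisions may depend on the levels visited so far and on its own random numbers. Appendix~\ref{app:lower} proves the following.

\begin{theorem}\label{thm:lower}
For every $\Lambda>1$ there is a $\kappa>0$ such that, for all sufficiently large $M$, there are a number $\tau_0$ and a finite family of hierarchical landscapes with the following properties. All members have $n_k=1$ and $\tau^*\le\tau_0$. For every procedure that uses at most $\kappa M\tau_0$ steps, there is a member on which its output has $\tau(H)\ge\Lambda\tau_0$ with probability at least $1/2$.

The same holds with $\kappa M^2\tau_0$ steps for a family of general landscapes, in which every move changes the level by at most one.
\end{theorem}

If the density of states is unknown, the normalization in Eq.~(\ref{update}) can be replaced by a penalty for time spent, as in Wang-Landau sampling. Choose a target round-trip time $\theta$. After every excursion set
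\begin{equation}
\frac1{w_k'}=\frac1{w_k}\left[1-\eta s_k+\frac{\eta\,l_k}{\theta}\right] ,
\label{update2}
\end{equation}
where $l_k$ is the number of its steps that started at level $k$, and $s=0$ if it was not successful. For this rule Appendix~\ref{app:feedback} gives a weaker guarantee.

\begin{theorem}\label{thm:blind}
Suppose that $\theta\ge(1-\eps)^{-3}\tau(w^*)$ for some weights $w^*$. Start from any weights $w$, and let $Q$ be the ratio of the largest to the smallest $w_k^*/w_k$. In both cases of Eq.~(\ref{eta}), the lengths $L_i$ of the excursions in the first $T$ round trips satisfy
\begin{equation}
\left\langle\sum_i\frac\theta\eta\ln\left(1+\frac{\eta L_i}\theta\right)\right\rangle
\le(1+\eps)^2\,\theta\left[T+\frac M\eta\ln Q\right] .
\end{equation}
\end{theorem}

Excursions much shorter than $\theta/\eta$ enter the left side with essentially their full length, but longer ones enter only logarithmically.

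Round trips measure only the flow to the bottom, and Ref.~\onlinecite{NH} also asks about the side branches. On a hierarchical landscape these can be treated in a similar way. Normalize $Z=1$, and let $G_j(x,y)$ be the expected number of visits to $y$, starting from $x$, before a level $\le j$ is reached. For a function $b$ on the states, let $b(e)$ be its sum over the subtree below the edge $e$. On a tree there is only one flow that carries the sources $b$ up to level $j$, and its energy is
\begin{equation}
\sum_{x,y}b(x)G_j(x,y)\frac{b(y)}{\mu(y)}=\sum_{e\ \text{below level}\ j}\frac{b(e)^2}{c_e} .
\label{Green}
\end{equation}

Suppose that the average $O_\pi$ of an observable $0\le O\le1$ under a distribution $\pi$ is estimated by reweighting. By the usual Poisson equation formula, the asymptotic variance is at most twice the expression (\ref{Green}) with $j=0$ and $b=\pi(O-O_\pi)$. Since $|b(e)|\le\pi(e)$, the variance is at most
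\begin{equation}
2\sum_{k=1}^N\frac{r_k}{\min(w_{k-1},w_k)},\qquad
r_k=\sum_{e\ \text{between levels}\ k-1\ \text{and}\ k}\frac{\pi(e)^2}{a_e} .
\label{variance}
\end{equation}
The coefficients $r_k$ include all branches and do not depend on the weights. For $b=\pi$, the left side of Eq.~(\ref{Green}) is the long-run sum per step of $(\pi/\mu)(x_t)\,(\pi/\mu)(x_{t'})$ over the pairs of times $t\le t'$ for which the walker stays below level $j$ throughout $[t,t']$. One sufficiently long run thus determines all $r_k$, and minimizing the bound (\ref{variance}) is a one-dimensional problem.

\section{Simulated and Parallel Tempering}

In simulated tempering the levels are the inverse temperatures $\beta_0<\dots<\beta_N$, which we number from the hot end. A configuration of energy $E$ at node $k$ has weight $w_ke^{-\beta_kE}$, so that $n_k$ is the partition function at $\beta_k$. If the configuration is redrawn from equilibrium at every step at node $0$, this node acts as the single state $o$.

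The conductance of a move within node $k$ is proportional to $w_k$. That of a temperature move is proportional to $\min(w_ke^{-\beta_kE},w_{k+1}e^{-\beta_{k+1}E})$. Both are concave, nondecreasing, and homogeneous in $w$, and both obey Eq.~(\ref{edgebound}). Nothing else about the conductances is used for the perturbation signal. With this signal, Theorems~\ref{thm:main} and \ref{thm:blind} therefore hold for simulated tempering on any fixed ladder, however slow the relaxation is at the other nodes.

For PT, Ref.~\onlinecite{NH} proposes to model a single replica as a walk on a tree of basins. Suppose that in this model the link between nodes $k-1$ and $k$ is attempted with relative frequency $\alpha_k$, where $\sum_k\alpha_k=1$. The conductances on that link are proportional to $\alpha_k$, and the stationary distribution does not depend on $\alpha$. The proof of Theorem~\ref{thm:turn} uses only detailed balance and the tree structure. Together with Eq.~(\ref{Dirichlet}) it shows that the flow is concave in $\alpha$, with $\partial\ln C/\partial\alpha_k=\Prob(K=k)/\alpha_k$. In this model the attempt frequencies are therefore optimal if and only if
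\begin{equation}
\Prob(K=k)=\alpha_k\quad\text{for all }k .
\end{equation}

We now turn to the choice of temperatures and show that a linear flow distribution can be a very poor target. Here we treat the full system of interacting replicas. A configuration consists of $N$ spins $y_i\in\{0,1\}$ and a basin variable $z$. The main basin has multiplicity $1$ and energy $0$, and the side basin has multiplicity $N^3$ and energy $1$. The spins contribute the energy $\sum_iy_i$. On a ladder $0=\beta_0<\beta_1<\dots<\beta_N=\infty$, the main basin has probability
\begin{equation}
p_k=\frac1{1+N^3e^{-\beta_k}} .
\end{equation}

The spins equilibrate instantly at every node, but the basin can change only at node $0$. Each step performs one of $N+1$ equally likely operations: the configuration at node $0$ is redrawn, or a Metropolis exchange is attempted on one of the $N$ links. We follow one tagged replica in the stationary state. Let $1/\tau$ be its number of round trips per step, and let $f_k$ be the probability that it visited node $N$ more recently than node $0$, given that it is at node $k$.

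\begin{theorem}\label{thm:PT}
For $N\ge15$ this model has the following properties.

(a) There is a ladder with $\tau\le5N^6$.

(b) Every ladder with $f_1\ge1/(2N)$, and in particular every ladder with $f_k=k/N$, has $\tau\ge(3/2)^N$.

(c) There is a ladder with $|f_k-k/N|\le\sqrt5\,N^3(2/3)^{N/2}$ for all $k$.
\end{theorem}

The proof is in Appendix~\ref{app:PT}. A replica that comes from the cold end must be in the main basin, so that $f_k\le p_k$. A linear flow distribution therefore leaves no intermediate node in the range where the main basin is rare, although every round trip has to cross that range. Impassable gaps have been observed in feedback-optimized ladders, and have been attributed to poor statistics and to the sensitivity of the system near a bottleneck \cite{Hamze}. Theorem~\ref{thm:PT} shows that the target itself can require such a gap.

\section{Summary, Discussion, and Outlook}

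The flow in GE sampling can be optimized without a one-dimensional description. The optimal histogram equals the distribution of the dissipation over the energy levels. With an equilibrated top level and a known density of states, the rule (\ref{update}) comes arbitrarily close to the optimal flow on every finite landscape. Finding near-optimal weights from the energy alone costs, in the worst case, of order $M$ optimal round trips on trees of basins and of order $M^2$ in general.

Equation~(\ref{flat}) limits what can be gained. Optimal weights improve on a flat histogram by at most the factor $M$, so they cannot remove a barrier that is exponential in $M$. Weights based on $f$ have no comparable guarantee and can create such a barrier. The reason is that $f$ responds to changes in the relative weight of the basins as well as to the resistance met by the flow.

Some limitations should be noted. The turning signal is exact for a tree of instantly equilibrating basins, and we have not bounded its error when this structure is only approximate. Without the density of states, our bound discounts very long excursions. We have not tested the rules numerically, and the dependence on $\eps$ is probably not the best possible. Finally, for PT with interacting replicas we have shown that the linear criterion can fail, but we have not found an optimal placement of the temperatures. The distribution of turning levels is a natural starting point for that problem.

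\appendix

\section{Convergence of the feedback}
\label{app:feedback}

In both cases of Eq.~(\ref{eta}), a successful excursion has $\eta|s_k|\le\eps\le1/2$ and $\eta\sum_ks_k^2=\eps$. Since $-\ln(1-u)\le u+u^2$ for $|u|\le1/2$,
\begin{equation}
-\sum_k\ln(1-\eta s_k)\le\eta\sum_ks_k+\eta\eps .
\label{logbound}
\end{equation}
We measure the distance from fixed comparison weights $w^*$ by
\begin{equation}
\Phi=\sum_k(u_k-1-\ln u_k)\ge0,\qquad u_k=w_k^*/w_k .
\end{equation}

To prove Theorem~\ref{thm:main}, take any histogram $H^0$ and put $H_k^*=(1-\eps)H_k^0+\eps/M$ and $w_k^*=H_k^*/n_k$. Monotonicity and homogeneity of $C$, together with Eq.~(\ref{loss}), give
\begin{equation}
\hat\tau(H^*)\le(1-\eps)^{-4}\tau(H^0) .
\label{comparison}
\end{equation}
Initially $u_k=MH_k^*\ge\eps$ and $\sum_k(u_k-1)=0$, so that $\Phi\le M\ln(1/\eps)$.

The update (\ref{update}) implies
\begin{equation}
\sum_k(u_k'-u_k)=\lambda-\eta\sum_ku_ks_k,\qquad
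\frac{u_k'}{u_k}=\frac{1-\eta s_k}{1-\lambda H_k'} .
\end{equation}
Moreover, $\sum_k\ln(1-\lambda H_k')\le-\lambda\sum_kH_k'=-\lambda$. The terms in $\lambda$ cancel, and Eq.~(\ref{logbound}) yields
\begin{equation}
\Phi'-\Phi\le\eta\Big[\eps+\sum_ks_k-\sum_ku_ks_k\Big] .
\end{equation}
We take the expectation conditional on the earlier round trips. Both $w$ and $w^*$ have $Z=1$, so Eq.~(\ref{signal}) gives
\begin{equation}
\langle\Phi'\rangle-\Phi\le\eta\left[1+\eps-\frac{\hat\tau(H)}{\hat\tau(H^*)}\right] .
\end{equation}
Here $\hat\tau(H)$ is the conditional mean duration of the current round trip. Summing over $T$ round trips and using $\Phi\ge0$, we find
\begin{equation}
\langle t_T\rangle\le\hat\tau(H^*)\left[(1+\eps)T+\frac M\eta\ln\frac1\eps\right] .
\end{equation}
The first claim follows from Eq.~(\ref{comparison}) and $1+\eps\le(1-\eps)^{-1}$ by taking the infimum over $H^0$. The second follows because $\tau\le\hat\tau$ and because $\tau$, as the reciprocal of a positive concave function, is convex in $H$.

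To prove Theorem~\ref{thm:blind}, scale $w^*$ so that the largest initial $u_k$ is $1$. Then initially $\Phi\le M\ln Q$. For one excursion, Eqs.~(\ref{excursion}), (\ref{signal}), and (\ref{loss}) give
\begin{equation}
\Big\langle\sum_k(u_k'-u_k)\Big\rangle\le\frac{\eta}{\mu(o)}\left[\frac{Z(w^*)}\theta-\hat C(w^*)\right]\le0 .
\end{equation}
For $v\ge0$, concavity of the logarithm and $1-\eta s_k\le1+\eps$ give
\begin{equation}
\ln(1-\eta s_k+v)\ge\ln(1-\eta s_k)+\frac{\ln(1+v)}{1+\eps} .
\end{equation}
We apply this with $v=\eta l_k/\theta$ and use $\sum_k\ln(1+\eta l_k/\theta)\ge\ln(1+\eta L/\theta)$, where $L=\sum_kl_k$. With Eq.~(\ref{logbound}) the result is
\begin{equation}
\left\langle\Phi'+\frac{\ln(1+\eta L/\theta)}{1+\eps}\right\rangle
\le\Phi+\eta(1+\eps)\,\Prob(\text{success}) .
\end{equation}
We sum over the excursions, stopping at the $T$th success or after $i$ excursions, whichever comes first. The expected number of successes is at most $T$. Letting $i\to\infty$ proves the theorem by monotone convergence.

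\section{Lower bounds on the cost of optimization}
\label{app:lower}

Put $m=M-3$ and $p=1/(360\Lambda)$. We construct two families of landscapes with $n_k=1$. They are indexed by bits $X_j\in\{0,1\}$, one for each of the $m$ levels $j=2,\dots,N-1$, and they depend on a rate $\nu$ that will be chosen small. Write $S=\{j:X_j=1\}$ and $\phi_j=\min(1/m,pH_j)$. We will verify three properties.

(i) Every histogram satisfies $1/\tau(H)\le\nu\,[p^2+\sum_jX_j\phi_j]$.

(ii) If $|S|\ge pm/2$, then $\tau^*\le\tau_0=30/(p\nu)$.

(iii) Changing one bit changes the distribution of the output of a procedure with $t$ steps by at most $\delta$ in total variation. Here $\delta=\nu t/m$ for the hierarchical family and $\delta=\sqrt{2\nu t}/(pm)$ for the general family.

These properties imply Theorem~\ref{thm:lower}. We have $\delta\le p$ if $t\le p^2m\tau_0/30$ in the first case, and if $t\le p^5m^2\tau_0/60$ in the second. Let the bits be independent with mean $p$, and let $H$ be the output. Since $0\le\phi_j\le1/m$ and $\sum_j\phi_j\le p$, property (iii) gives
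\begin{equation}
\Big\langle\sum_jX_j\phi_j\Big\rangle=p\sum_j\langle\phi_j\,|\,X_j=1\rangle
\le p\sum_j\left[\langle\phi_j\rangle+\frac\delta m\right]\le2p^2 .
\end{equation}
By (i) and Markov's inequality, $\tau(H)\ge1/(12\nu p^2)=\Lambda\tau_0$ with probability at least $3/4$. By Chebyshev's inequality, $|S|\ge pm/2$ with probability at least $3/4$ when $m\ge16/p$. Both events occur with probability at least $1/2$. Hence there is an $X$ with $|S|\ge pm/2$ for which the first event has probability at least $1/2$. The family in the theorem consists of the landscapes with $|S|\ge pm/2$.

To verify (ii) we will use a histogram that is at least $1/5$ on levels $0$ and $1$, at least $1/(5|S|)$ on levels $j-1$ and $j$ for each $j\in S$, and at least $1/(5M)$ everywhere. These requirements use a total mass of at most one.

In the hierarchical family, $g_o=1$ and $m$ separate branches lead from $o$ to the bottom, one for each $j$. Their states have multiplicity $1/m$. On branch $j$, the first edge has $a_e=\nu/m$, and the edge between levels $j-1$ and $j$ has $a_e=p\nu$. If $X_j=0$, the last edge has $a_e=p^2\nu/m$. All other edges have $a_e=1/(2m)$.

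A branch conducts no better than its weakest edge, which proves (i). For the histogram above, a branch with $j\in S$ has resistance at most $(5m+5|S|/p)/\nu+O(1)$ as $\nu\to0$. Hence $\liminf_{\nu\to0}C/\nu\ge p/15$ when $|S|\ge pm/2$, which proves (ii) for small $\nu$. Runs with the two values of $X_j$ can be coupled to agree until branch $j$ is entered. This happens with probability at most $\nu/m$ per step, which proves (iii).

In the general family, the top and the bottom are single states of multiplicity $1$. Between them lie $2m+2$ columns, each with one state at every level $1,\dots,N-1$. Two columns, the {\it sides} $+$ and $-$, have multiplicity $1/4$ per state. The others are denoted $(j,+)$ and $(j,-)$ and have multiplicity $1/(4m)$ per state; we call this pair {\it channel} $j$. The edges are as follows.
\begin{itemize}
\item Neighboring states of a column are joined, with $a_e$ equal to a quarter of their multiplicity.
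\item The top is joined to the first state of side $-$, and the bottom to the last state of side $+$, with $a_e=1/16$.
\item At level $1$, column $(j,\sigma)$ is joined to side $\sigma$ with $a_e=(1-\ell)\nu/m$, and to the other side with $a_e=\ell\nu/m$. Here $\ell=p^2/2$.
\item If $X_j=1$, the two columns of channel $j$ are joined at level $j$, with $a_e=p\nu$.
\end{itemize}

For (i), take in Eq.~(\ref{Dirichlet}) a trial function that is $0$ on side $-$ and $1$ on side $+$. Giving the columns $(j,-)$ and $(j,+)$ the values $0$ and $1$ costs at most $p^2\nu/m+X_jp\nu H_j$. Giving both the value $1/2$ costs at most $\nu/(2m)$. Choosing the cheaper option for each channel proves (i).

For (ii), send a unit flow in equal parts through the channels in $S$, along the route $-,(j,-),(j,+),+$. Since $10/(1-\ell)\le11$, its energy is at most $(11m+5|S|/p)/(\nu|S|)+O(1)$. For $|S|\ge pm/2$ this is at most $27/(p\nu)+O(1)$. Thomson's principle proves (ii) for small $\nu$.

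For (iii) we give the procedure additional information. It is told every proposed change of level, and whether the walker is on side $+$, on side $-$, or in a channel. It is not told which channel or which of its columns. The transition probabilities from the top, the bottom, and the sides do not depend on $X$. Within a channel, the level changes and the exit probability, which is $4\nu$ per step at level $1$, are the same for all columns. Given the record so far, the only observation whose distribution depends on $X$ is therefore the side on which the walker leaves a channel.

For the same reason, the current channel is uniformly distributed given the record. In channel $j$ with $X_j=1$, the walker changes column independently at each step at level $j$ in which no change of level is proposed. For small $\nu$ each such change has probability at most $1/2$. These steps multiply the expected sign of the column by a factor $\rho_j\in[0,1]$ that is determined by the record. Entry and exit each reverse the sign with probability $\ell$. The probability of leaving on the side opposite to the entry is thus
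\begin{equation}
q(X)=\frac12-\frac{(1-2\ell)^2}{2m}\sum_j\left[1-X_j(1-\rho_j)\right] .
\end{equation}
It lies in $[\ell,1/2]$ and changes by at most $1/(2m)$ when one bit is changed. The relative entropy between the two resulting exit distributions is at most
\begin{equation}
\frac{(q-q')^2}{q'(1-q')}\le\frac1{p^2m^2} .
\end{equation}
The expected number of exits in $t$ steps is at most $4\nu t$. By the chain rule, the relative entropy between the two records is at most $4\nu t/(p^2m^2)$. Pinsker's inequality \cite{Tsybakov} now gives (iii).

\section{Replica flow in the two-basin model}
\label{app:PT}

The state of the simulation is $x=(k;z_0,\dots,z_N)$, where $k$ is the node of the tagged replica and $z_j$ is the basin at node $j$. The chain is reversible. Under its stationary distribution $\mu$, the node $k$ is uniform, and each $z_j$ is independently the main basin with probability $p_j$. Let $h(x)$ be the probability that the tagged replica reaches node $N$ before node $0$. The flow $J=1/\tau$ is the effective conductance (\ref{Dirichlet}) between the sets $\{k=0\}$ and $\{k=N\}$, and $f_k$ is the conditional mean of $h$ given $k$. A replica in the side basin cannot enter node $N$, so $h=0$ whenever the tagged replica is in that basin. This gives $f_k\le p_k$.

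Let $P_j$ be the distribution of the spins at node $j$. An exchange of the tagged replica between nodes $j$ and $j+1$, leading from $x$ to $x'$, has conductance
\begin{equation}
c_{xx'}=\frac1{N+1}\sum_{y,y'}\min\left[\mu(x)P_j(y)P_{j+1}(y'),\;\mu(x')P_j(y')P_{j+1}(y)\right] .
\label{cPT}
\end{equation}

For an upper bound on $J$, take the indicator of $k\ge1$ as trial function. Bounding each minimum by the geometric mean, and using $\sum_x\sqrt{\mu(x)\mu(x')}\le1$, we obtain
\begin{equation}
J\le\Big[\sum_y\sqrt{P_0(y)P_1(y)}\Big]^2
=\left[\frac{(1+e^{-\beta_1/2})^2}{2(1+e^{-\beta_1})}\right]^N .
\label{Jupper}
\end{equation}
If $p_1\ge1/(2N)$, then $e^{-\beta_1}\le2/N^2\le1/100$, and hence $J\le(2/3)^N$. Since $f_1\le p_1$, this proves (b).

For the other parts, fix $k<N$ and suppose that $P_j$ and $P_{j+1}$ are within $1/2$ in total variation for all $j\ge k$. The minimum of $P_j(y)P_{j+1}(y')$ and $P_j(y')P_{j+1}(y)$ is at least $\min[P_j(y),P_{j+1}(y)]\min[P_j(y'),P_{j+1}(y')]$. On these links Eq.~(\ref{cPT}) therefore gives
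\begin{equation}
c_{xx'}\ge\frac{\min[\mu(x),\mu(x')]}{4(N+1)} .
\end{equation}

Consider the states $x$ in which the tagged replica is at node $k$ and in the main basin. Their conditional probabilities are $\omega(x)=(N+1)\mu(x)/p_k$. From each such state, carry the tagged replica to node $N$ by successive exchanges. Since $p_j$ increases with $j$, no exchange along this path decreases $\mu$. Every edge of the path therefore has conductance at least $p_k\omega(x)/[4(N+1)^2]$. Paths from different states share no edge, because the initial state can be recovered from any edge by undoing the exchanges. We write $1-h(x)$ as the sum of the differences of $h$ along the path and apply the Cauchy-Schwarz inequality to obtain
\begin{equation}
\left(1-\frac{f_k}{p_k}\right)^2=\Big(\sum_x\omega(x)[1-h(x)]\Big)^2
\le\frac{4N(N+1)^2}{p_k}\,J\le5N^6J .
\label{path}
\end{equation}
The last step uses $1/p_k\le1+N^3$ and $N\ge15$.

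For (a), choose the ladder on which a spin equals $1$ with probability $(1-j/N)/2$ at node $j$. Neighboring probabilities differ by $1/(2N)$, so the distributions of all $N$ spins are within $1/2$ in total variation. Since $f_0=0$, Eq.~(\ref{path}) with $k=0$ gives $\tau\le5N^6$.

For (c), choose $p_j=j/N$ for $1\le j\le N$. Then $e^{-\beta_j}\le1/N^2$, so $P_j$ and $P_{j+1}$ are within $1/N$ for all $j\ge1$. Thus Eq.~(\ref{path}) applies for $1\le k<N$, while Eq.~(\ref{Jupper}) gives $J\le(2/3)^N$. It follows that $0\le k/N-f_k\le\sqrt5\,N^3(2/3)^{N/2}$. The cases $k=0$ and $k=N$ hold by definition.

\end{document}
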